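# A Least-Squares Proof of the Robust Efficient Frontier Theorem for Convex Separable Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the mean vector and the positive definite covariance matrix of asset returns range independently over nonempty compact convex sets, and that the admissible portfolios form a closed convex set. Kim and Boyd showed that the worst-case efficient frontier is then the pointwise infimum of the efficient frontiers of the individual models. Their proof treats three ranges of risk separately, and relies on the convex-concave minimax theorem and on a minimax theorem for the Sharpe ratio.

We give a short, self-contained proof. Given a risk-return target that each model can meet, and a finite list of models, we take a portfolio that minimizes the sum of its squared shortfalls. Expanding one square shows that all the shortfalls are zero, and compactness does the rest. The proof invokes no minimax, duality, separation, or fixed-point theorem, and it treats all risk levels at once. It does not need the convex uncertainty sets to be closed or bounded.

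## 1 Introduction

A portfolio of $n$ risky assets is a vector $w\in\mathbb{R}^n$ of holdings. A *model* of the asset returns is a pair $(\mu,\Sigma)$, where $\mu\in\mathbb{R}^n$ is the mean and the covariance $\Sigma$ belongs to $\mathbb{S}^n_{++}$, the set of symmetric positive definite matrices. Under this model, $w$ has expected return $w^T\mu$ and risk $\sqrt{w^T\Sigma w}$. The admissible portfolios form a nonempty closed convex set $\mathcal{W}\subseteq\mathbb{R}^n$, which may be unbounded. In applications they satisfy the budget constraint $\mathbf{1}^Tw=1$, but the main theorem does not depend on this.

We write $\|\cdot\|$ for the Euclidean norm and $z_+$ for $\max\{z,0\}$. For vectors, positive parts and inequalities are taken entry by entry. The supremum of the empty set is $-\infty$.

### 1.1 The efficient frontier

When the model is known, the best expected return available at risk level $\sigma>0$ is

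$$
f_{\mu,\Sigma}(\sigma)=\sup\{w^T\mu \mid w\in\mathcal{W},\ w^T\Sigma w\le\sigma^2\}.
$$

We call this function the efficient frontier (EF) of the model [11].

### 1.2 The robust EF under separable uncertainty

Now suppose we know only that $\mu\in\mathcal{M}$ and $\Sigma\in\mathcal{S}$. The uncertainty is called *separable* because any possible mean can occur together with any possible covariance. A portfolio is judged by its worst-case return and worst-case risk,

$$
r_{\rm wc}(w)=\inf_{\mu\in\mathcal{M}}w^T\mu,
\qquad
\sigma_{\rm wc}(w)=\sup_{\Sigma\in\mathcal{S}}\sqrt{w^T\Sigma w},
$$

which may be infinite if the sets are unbounded. The robust EF is

$$
f_{\rm rob}(\sigma)=\sup\{r_{\rm wc}(w)\mid w\in\mathcal{W},\ \sigma_{\rm wc}(w)\le\sigma\}.
$$

### 1.3 Summary of the paper

**The robust EF as a lower envelope.** Our purpose is to prove the following theorem of Kim and Boyd [8, Theorem 1] as simply as we can.

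**Theorem 1.** *Let $\mathcal{W}\subseteq\mathbb{R}^n$ be nonempty, closed, and convex, and let $\mathcal{M}\subseteq\mathbb{R}^n$ and $\mathcal{S}\subseteq\mathbb{S}^n_{++}$ be nonempty. Then*

$$
f_{\rm rob}(\sigma)\le\inf_{\mu\in\mathcal{M},\,\Sigma\in\mathcal{S}}f_{\mu,\Sigma}(\sigma),\qquad \sigma>0. \tag{1}
$$

*If $\mathcal{M}$ and $\mathcal{S}$ are also convex, then*

$$
f_{\rm rob}(\sigma)=\inf_{\mu\in\mathcal{M},\,\Sigma\in\mathcal{S}}f_{\mu,\Sigma}(\sigma),\qquad \sigma>0, \tag{2}
$$

*where the common value may be $-\infty$.*

The whole proof is in Appendices A.1 and A.2. It uses two facts from elementary analysis:

- A family of compact sets has a common point if every finite subfamily does.
- A continuous function that tends to $\infty$ as $\|w\|\to\infty$ attains its minimum on any nonempty closed set.

The budget constraint and the compactness of $\mathcal{M}$ and $\mathcal{S}$, which are standing assumptions in [8], play no role.

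**The Sharpe ratio.** In [8], equality (2) is derived from a minimax equality for the Sharpe ratio (SR). That equality holds for compact convex $\mathcal{M}$ and $\mathcal{S}$, under the budget constraint, when its value is positive. We reverse the order and obtain it from Theorem 1.

**Outline.** After reviewing earlier work, we state the key proposition in §2 and compare our proof with the alternatives. The SR is treated in §3. A two-asset example in §4 illustrates the proof and its hypotheses, and §5 concludes. All proofs are collected in the appendix.

### 1.4 Related literature

The only proof we have found that addresses Theorem 1 itself is the original one [8, Appendix A.2]. It divides the risk axis into three ranges: infeasible levels, the strictly concave part of the robust EF, and the flat part. The first and last each use the convex-concave minimax theorem. The middle range uses tangent lines to the robust EF and the SR minimax theorem, which is established in separate papers [9, 10].

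The closest general result is due to Ben-Tal and Nemirovski [2, 3]. They showed that a robust problem is no worse than its worst instance when the uncertainty is convex, enters affinely, and affects each constraint independently, under a compactness assumption. For compact sets, Theorem 1 is in essence an instance of this principle. Their argument passes to a finite inconsistent system, obtains multipliers from a theorem of the alternative, and uses them to average the data of each constraint. (For convex inequalities, the relevant alternative is that of Fan, Glicksberg, and Hoffman [7].) We take both the finite reduction and the averaging from this argument. A related duality theory is developed in [1, 14].

Minimizing squared violations is also an old device. A sum of squared positive parts appears in the work of Brown and von Neumann on matrix games [4]. Nikaidô [12] proved a minimax theorem with an integral version, in an argument recently simplified by Calder [5]. Contesse, Hiriart-Urruty, and Penot [6] use least-squares solutions of linear inequalities to prove Gordan's theorem. Our closing estimate is the classical nearest-point computation, found for example in [13].

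Our contribution is to combine these ideas so that the least-squares residuals serve directly as the averaging weights. No general theorem then has to be proved or quoted along the way.

## 2 Robust EF analysis via least squares

### 2.1 Meeting a target under every model

Fix a target return $r\in\mathbb{R}$ and a risk level $\sigma>0$. The admissible portfolios that meet this target under the model $(\mu,\Sigma)$ form the set

$$
K(\mu,\Sigma)=\{w\in\mathcal{W}\mid w^T\mu\ge r,\ w^T\Sigma w\le\sigma^2\}.
$$

Equality (2) comes down to the following statement: if each model can meet the target with a portfolio of its own, then a single portfolio meets it under all of them.

**Proposition 1.** *Let $\mathcal{W}$, $\mathcal{M}$, and $\mathcal{S}$ be as in Theorem 1, with $\mathcal{M}$ and $\mathcal{S}$ convex. If $K(\mu,\Sigma)$ is nonempty for every $(\mu,\Sigma)\in\mathcal{M}\times\mathcal{S}$, then these sets have a common point.*

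See Appendix A.1 for the proof.

The idea is as follows. Suppose a portfolio $x$ misses the target under some of finitely many models. Average the means, weighting each by the shortfall in the return of $x$. Average the covariances, weighting each by the excess in the variance of $x$. By convexity and separability the two averages form a possible model, so some portfolio $y$ meets the target under it. A small step from $x$ toward $y$ then lowers the sum of squared violations. A least-squares portfolio admits no such improvement, so it has no violations.

### 2.2 Comparison with other proofs

The table lists the routes to (2) discussed in §1.4 and what each depends on. The second and third rows describe what results from applying the general methods to this problem.

| Route | Results used | Risk levels |
|---|---|---|
| Kim and Boyd [8] | Concavity of the robust EF; convex-concave minimax theorem (twice); SR minimax theorem | Three ranges |
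| Dualizing the risk constraint | Strong duality; convex-concave minimax theorem | Separate argument where Slater's condition fails |
| Method of [2, 3] | Finite intersection property; convex theorem of the alternative, usually proved by separation | All at once |
| This paper | Finite intersection property; existence of a minimum | All at once |

In the first three routes, a quoted theorem performs the essential exchange of quantifiers. The third is nearest to ours. Relative to it, we keep the reduction and the averaging, and replace the theorem of the alternative, together with its proof, by the choice of a minimizer and the one-line estimate (5).

## 3 The SR minimax equality via robust EF analysis

For a risk-free return $\bar r\in\mathbb{R}$, the SR of a portfolio $w\neq0$ is

$$
S_{\bar r}(w,\mu,\Sigma)=\frac{w^T\mu-\bar r}{\sqrt{w^T\Sigma w}}.
$$

Since Theorem 1 needs neither a budget constraint nor a bounded set of portfolios, we may apply it to the closed cone generated by $\mathcal{W}$. This yields the equality [8, (16)] on which the original proof depends.

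**Proposition 2.** *Let $\mathcal{W}$, $\mathcal{M}$, and $\mathcal{S}$ be as in Theorem 1, with $\mathcal{M}$ and $\mathcal{S}$ convex and compact, and with $\mathbf{1}^Tw=1$ for all $w\in\mathcal{W}$. Then*

$$
\sup_{w\in\mathcal{W}}\ \inf_{\mu\in\mathcal{M},\,\Sigma\in\mathcal{S}}S_{\bar r}(w,\mu,\Sigma)
=\inf_{\mu\in\mathcal{M},\,\Sigma\in\mathcal{S}}\ \sup_{w\in\mathcal{W}}S_{\bar r}(w,\mu,\Sigma), \tag{3}
$$

*provided that at least one side is positive.*

Appendix A.3 gives the derivation. The proof of Theorem 1 makes no use of this proposition.

## 4 Numerical example

### 4.1 Setup

Take two assets and the long-only portfolios $w=(s,1-s)$, $0\le s\le1$. Let

$$
\mu_1=(2,0),\quad \mu_2=(0,2),\quad \Sigma_1=\operatorname{diag}(3,1),\quad \Sigma_2=\operatorname{diag}(1,3).
$$

Let $\mathcal{M}$ be the segment joining the two means, and $\mathcal{S}$ the segment joining the two covariances. The target is $r=\sigma=1$.

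### 4.2 Computation

The return shortfalls $1-w^T\mu_i$ and the variance excesses $w^T\Sigma_iw-1$ form the vector

$$
g(w)=\big(1-2s,\ \ 2s-1,\ \ 2s(2s-1),\ \ 2(1-s)(1-2s)\big).
$$

The trial portfolio $x=(1,0)$ has violations $v=g(x)_+=(0,1,2,0)$. Averaging with these weights gives the model $(\mu_2,\Sigma_1)$, under which $y=(0,1)$ meets the target. We have $g(y)=(1,-1,0,2)$, so $y$ fails under other models. Nevertheless $v^Tg(y)=-1\le0$, which is all the proof needs for a step toward $y$ to improve on $x$.

The violations vanish at $s=1/2$. This is the only portfolio with worst-case risk at most $1$, and $f_{\rm rob}(1)=f_{\mu_1,\Sigma_1}(1)=1$, in agreement with (2).

### 4.3 Comparison with other uncertainty sets

The hypotheses on the uncertainty enter the proof only when the averaged model is formed. None of them can be dropped.

**Nonconvex means.** Let $\mathcal{M}=\{\mu_1,\mu_2\}$ and $\mathcal{S}=\{I\}$. Both individual EFs equal $2$ at $\sigma=1$, while $f_{\rm rob}(1)=1$.

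**Nonconvex covariances.** Let $\mathcal{M}=\{(1,1)\}$, $\mathcal{S}=\{\Sigma_1,\Sigma_2\}$, and $\sigma^2=3/4$. Both individual EFs equal $1$, attained at $s=1/4$ and $s=3/4$ respectively. Every portfolio has worst-case variance at least $1$, so $f_{\rm rob}(\sigma)=-\infty$.

**Convex but nonseparable uncertainty.** Let the models be $\mu=(2+\theta,\theta)$, $\Sigma=\operatorname{diag}(1+2\theta,1)$, with a common parameter $\theta\in[0,1]$. The return is $2s+\theta$, and the risk is at most $1$ exactly when $s\le1/(1+\theta)$. Thus $f_{\rm rob}(1)=1$, while the individual EFs at $\sigma=1$ equal $2/(1+\theta)+\theta\ge2\sqrt2-1$.

## 5 Conclusions

Under convex separable uncertainty, the robust EF is the lower envelope of the individual EFs because any risk-return target that is attainable in each model is attainable in all models at once. We have proved this by one least-squares minimization, with no information about the shape of the frontiers. The proof also shows what each hypothesis is for: convexity lets us average the means and the covariances, and separability lets us use different weights for the two averages.

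## References

[1] A. Beck and A. Ben-Tal. Duality in robust optimization: Primal worst equals dual best. *Operations Research Letters*, 37(1):1–6, 2009.

[2] A. Ben-Tal and A. Nemirovski. Robust convex optimization. *Mathematics of Operations Research*, 23(4):769–805, 1998.

[3] A. Ben-Tal and A. Nemirovski. Robust solutions of uncertain linear programs. *Operations Research Letters*, 25(1):1–13, 1999.

[4] G. Brown and J. von Neumann. Solutions of games by differential equations. In *Contributions to the Theory of Games*, volume I, pages 73–79. Princeton University Press, 1950.

[5] J. Calder. An elementary proof of a minimax theorem. arXiv:2511.19416, 2025.

[6] L. Contesse, J.-B. Hiriart-Urruty, and J.-P. Penot. Least squares solutions of linear inequality systems: A pedestrian approach. *RAIRO Operations Research*, 51(3):567–575, 2017.

[7] K. Fan, I. Glicksberg, and A. Hoffman. Systems of inequalities involving convex functions. *Proceedings of the American Mathematical Society*, 8(3):617–622, 1957.

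[8] S.-J. Kim and S. Boyd. Robust efficient frontier analysis with a separable uncertainty model. Manuscript, Stanford University, October 2007.

[9] S.-J. Kim and S. Boyd. Two-fund separation under model mis-specification. Manuscript, Stanford University.

[10] S.-J. Kim and S. Boyd. A minimax theorem with applications to machine learning, signal processing, and finance. *SIAM Journal on Optimization*, 19(3):1344–1367, 2008.

[11] H. Markowitz. Portfolio selection. *Journal of Finance*, 7(1):77–91, 1952.

[12] H. Nikaidô. On a method of proof for the minimax theorem. *Proceedings of the American Mathematical Society*, 10(2):205–212, 1959.

[13] J. von Neumann and O. Morgenstern. *Theory of Games and Economic Behavior*. Princeton University Press, 1944.

[14] J. Zhen, D. Kuhn, and W. Wiesemann. A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle. *Operations Research*, 2025. doi:10.1287/opre.2021.0268.

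## A Proofs

### A.1 Proof of Proposition 1

Each $K(\mu,\Sigma)$ is compact, since $\mathcal{W}$ is closed and $\Sigma$ is positive definite. It is therefore enough to find a point common to finitely many of them, say $K(\mu_i,\Sigma_i)$ for $i=1,\dots,m$. That is, we want $x\in\mathcal{W}$ with $g(x)\le0$, where

$$
g(w)=\big(r-w^T\mu_1,\ \dots,\ r-w^T\mu_m,\ \ w^T\Sigma_1w-\sigma^2,\ \dots,\ w^T\Sigma_mw-\sigma^2\big).
$$

The function $\|g(w)_+\|$ is continuous and tends to $\infty$ as $\|w\|\to\infty$, so it has a minimizer $x$ over $\mathcal{W}$. Write $v=g(x)_+=(a_1,\dots,a_m,b_1,\dots,b_m)$. We show that $v=0$.

Since $\mathcal{M}$ and $\mathcal{S}$ are convex and $v\ge0$, there are $\mu\in\mathcal{M}$ and $\Sigma\in\mathcal{S}$ with

$$
\sum_i a_i\mu_i=\Big(\sum_i a_i\Big)\mu,\qquad \sum_i b_i\Sigma_i=\Big(\sum_i b_i\Big)\Sigma .
$$

(If all the $a_i$ vanish, any $\mu\in\mathcal{M}$ will do, and likewise for the $b_i$ and $\Sigma$.) By hypothesis there is a point $y\in K(\mu,\Sigma)$, and it satisfies

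$$
v^Tg(y)=\Big(\sum_i a_i\Big)(r-y^T\mu)+\Big(\sum_i b_i\Big)(y^T\Sigma y-\sigma^2)\le0. \tag{4}
$$

For $0<t\le1$, the point $x_t=(1-t)x+ty$ lies in $\mathcal{W}$. The entries of $g$ are convex and $g(x)\le v$, so $g(x_t)\le(1-t)v+t\,g(y)$. Hence

$$
\|v\|^2\le\|g(x_t)_+\|^2\le\|(1-t)v+t\,g(y)\|^2\le(1-t)^2\|v\|^2+t^2\|g(y)\|^2. \tag{5}
$$

The three steps use the minimality of $x$, the fact that $p\le q$ implies $\|p_+\|\le\|q\|$, and (4). Rearranging gives $(2-t)\|v\|^2\le t\|g(y)\|^2$, and letting $t\to0$ gives $v=0$. ∎

### A.2 Proof of Theorem 1

Fix $\sigma>0$, and let $\rho$ denote the infimum in (1).

**Arbitrary sets.** If $w\in\mathcal{W}$ and $\sigma_{\rm wc}(w)\le\sigma$, then $r_{\rm wc}(w)\le w^T\mu\le f_{\mu,\Sigma}(\sigma)$ for every $(\mu,\Sigma)\in\mathcal{M}\times\mathcal{S}$. Thus $f_{\rm rob}(\sigma)\le\rho$, which is (1).

**Convex sets.** For any real $r<\rho$, every $K(\mu,\Sigma)$ is nonempty, by the definition of $f_{\mu,\Sigma}$. Proposition 1 gives a point $w\in\mathcal{W}$ in all of these sets, so $\sigma_{\rm wc}(w)\le\sigma$ and $r_{\rm wc}(w)\ge r$. Thus $f_{\rm rob}(\sigma)\ge r$ for every real $r<\rho$. This means $f_{\rm rob}(\sigma)\ge\rho$ (trivially so if $\rho=-\infty$), and (2) follows. ∎

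### A.3 Proof of Proposition 2

Let $\mathcal{X}$ be the closure of the convex cone $\{tw\mid t>0,\ w\in\mathcal{W}\}$. Apply (2) at $\sigma=1$, with $\mathcal{X}$ in place of $\mathcal{W}$ and $\mathcal{M}-\bar r\mathbf{1}$ in place of $\mathcal{M}$. We identify the two sides.

Put $e(x)=\min_{\mu\in\mathcal{M}}x^T(\mu-\bar r\mathbf{1})$. Since $\mathcal{M}$ and $\mathcal{S}$ are compact, $e$ and $\sigma_{\rm wc}$ are finite and continuous. Both are positively homogeneous, and $\sigma_{\rm wc}(x)>0$ for $x\ne0$. The left side of (2) is therefore

$$
\sup_{x\in\mathcal{X},\ \sigma_{\rm wc}(x)\le1}e(x)
=\Big(\sup_{x\in\mathcal{X}\setminus\{0\}}\frac{e(x)}{\sigma_{\rm wc}(x)}\Big)_+
=\Big(\sup_{w\in\mathcal{W}}\frac{e(w)}{\sigma_{\rm wc}(w)}\Big)_+ .
$$

The first equality follows by scaling, since $0\in\mathcal{X}$. The second holds because $0\notin\mathcal{W}$ and every point of $\mathcal{X}$ is a limit of positive multiples of points of $\mathcal{W}$.

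For $w\in\mathcal{W}$, the budget constraint gives $e(w)=r_{\rm wc}(w)-\bar r$. If $e(w)\ge0$, then $e(w)/\sigma_{\rm wc}(w)=\inf_{\mu,\Sigma}S_{\bar r}(w,\mu,\Sigma)$. If $e(w)<0$, both of these quantities are negative. So the left side of (2) is the positive part of the left side of (3).

The same computation for a single model shows that its EF, in the modified problem, has the value $\big(\sup_{w\in\mathcal{W}}S_{\bar r}(w,\mu,\Sigma)\big)_+$ at $\sigma=1$. Taking the infimum over models, the right side of (2) is the positive part of the right side of (3). The two sides of (3) thus have the same positive part, and so they are equal if either is positive. ∎
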